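# How reliably does gossiping SGD scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gossiping SGD of Jin, Yuan, Iandola and Keutzer, each of $p$ nodes pulls parameters from, or pushes them to, a random peer. We study its large deviations for a shared objective, additive isotropic Gaussian noise of coordinate variance $\sigma^2$, no momentum, and step size $\alpha\to0$ at fixed $p$. For smooth strongly convex objectives in any dimension, synchronous pull-gossip makes an error of size $r$ with probability $\exp\{-(r\sqrt{2\log p}/\sigma+O(1))/\alpha\}$. The corresponding exponent is bounded in $p$ for push-gossip, and grows at least linearly for all-reduce. For one-dimensional double wells we find the exact escape exponents, including for asynchronous pull-gossip. All-reduce always settles in the deeper well, whereas pull-gossip with enough nodes settles in the wider one. Drawing the peers along a random cycle restores the all-reduce escape exponent exactly, without changing the number of messages or the distribution of any node's peer.

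## 1 Introduction

A large training run is usually performed only once. Adding machines should therefore make a bad outcome less likely, as well as reduce the average error.

Jin et al. [1] compare two ways to combine the work of $p$ machines without a server: (i) an exact all-reduce, and (ii) one-way gossip with random peers. In their experiments gossip is competitive up to about 32 nodes. At larger scales it levels off at a worse solution once the step size is annealed. They suggest that the cause is asynchrony and the pattern of communication, not its volume. Their convergence theorem bounds the mean-square error per node by a quantity whose floor does not improve with $p$.

Later work proved a linear speedup in expectation for push-gossip [4], and with high probability for doubly stochastic mixing [5]. One might expect that a better analysis would give one-way gossip all the small-step guarantees of all-reduce. We ask two questions:

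a. How fast can the failure probability of gossiping SGD decrease with the number of nodes?

b. At small step sizes, can the communication pattern alone change which minimum is selected?

We answer both for additive Gaussian noise. For strongly convex objectives, the failure exponent of synchronous pull-gossip grows like $\sqrt{2\log p}$, with a sharp leading constant. That of push-gossip stays bounded. On one-dimensional double wells, pull-gossip with many nodes ranks the minima by width instead of depth. We give an explicit objective on which synchronous pull-gossip selects the global minimum for $3\le p\le16$ and a worse minimum for every $p\ge64$.

The cause is that a node can stop receiving information while the others keep copying it. The whole network then follows the unaveraged noise of that node. The main work is to prove that no other sequence of peer choices makes failure appreciably more likely.

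## 2 Background

We write $\theta_{t,i}\in\mathbb R^d$ for the parameter of node $i$ after step $t$, $\bar\theta_t$ for the average over nodes, and $\alpha_t$ for the step size. There are $p\ge3$ nodes with deterministic initial parameters, all minimizing the same function $f$. The gradient errors $\xi_{t,i}\sim N(0,\sigma^2I_d)$, with $\sigma>0$, are independent of each other and of the peer choices. Unmarked norms are Euclidean.

### 2.1 All-Reduce SGD

All-reduce SGD is a single SGD chain with noise variance $\sigma^2/p$. Its small-step behavior is described by Freidlin–Wentzell theory [9], developed for SGD by Azizian et al. [10]. With additive isotropic Gaussian noise, escape times are governed by barrier heights, and the long-run distribution concentrates on global minima.

### 2.2 Speedup of Decentralized SGD

Linear speedup in expectation is known for doubly stochastic mixing [2, 3]. De Vos et al. [4] prove it for EL-Local, which is the push-gossip of [1] with $s$ targets per node. Armacki and Sayed [5] prove linear speedup with high probability, for a primitive doubly stochastic matrix and sub-Gaussian noise. Theorem 1 shows that a sub-Gaussian guarantee with linear speedup cannot extend to the synchronous one-way algorithms of [1, 4].

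### 2.3 Large Deviations on Networks

The closest work concerns linear recursions for distributed inference. Static symmetric networks attain the centralized exponent [8]. For random directed networks, Bajović et al. [6] bound the exponent between those of an isolated node and of a fusion center.

For random symmetric matrices, Bajović [7] bounds the exponent of each node using the cost of disconnecting it, and shows tightness in several cases. We take the idea of paying for isolation from this work. Symmetric mixing preserves the network average, so in that setting isolation leaves the average unaffected. In one-way gossip it moves the entire network. We obtain matching bounds for this case and for nonlinear dynamics.

Escape times that depend on width are known for heavy-tailed noise [11, 12]. Decentralized SGD is also known to smooth the loss at the scale of the disagreement between nodes [13]. The preference for width proved here arises with Gaussian noise and persists as the step size vanishes.

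## 3 One-Way Gossiping SGD

### 3.1 Algorithms

The synchronous methods draw i.i.d. row-stochastic matrices $M_t$ and iterate

$$
y_{t,i}=\sum_j (M_t)_{ij}\,\theta_{t-1,j},\qquad
\theta_{t,i}=y_{t,i}-\alpha_t\big(\nabla f(y_{t,i})+\xi_{t,i}\big). \tag{1}
$$

In the first three patterns below, row $i$ of $M_t$ is $(e_i+e_{j_i})^\top/2$.

- **Pull** [1]. The peers $j_i$ are independent and uniform on $\{1,\dots,p\}$.
- **Strict pull.** The peers are independent, and $j_i$ is uniform on the nodes other than $i$.
- **Ring pull.** A uniformly random directed cycle through all nodes is drawn, and $j_i$ is the successor of $i$.
- **Push** [1, 4]. Each node independently sends to a uniformly random set of $s$ other nodes, where $1\le s\le p-2$. Each node then takes the plain average of its own and the received parameters.

Ring pull and strict pull send the same number of messages and give each $j_i$ the same distribution. They differ only in the dependence between the choices.

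We also study **asynchronous pull** [1], with the moving rate $1/2$ implemented there. At each tick a pair $(i,j)$ is drawn uniformly from $\{1,\dots,p\}^2$, and only node $i$ changes:

$$
\theta_{t,i}=\tfrac12\Big(\theta_{t-1,i}-\alpha_t\big(\nabla f(\theta_{t-1,i})+\xi_{t,i}\big)\Big)+\tfrac12\theta_{t-1,j}. \tag{2}
$$

For pull and push, define the *isolation cost* $J=-\log\mathbb P(e_1^\top M_t=e_1^\top)$. For pull, $J=\log p$. For push, $J=-(p-1)\log\big(1-\frac s{p-1}\big)$, which is at least $s$ and tends to $s$ as $p\to\infty$.

### 3.2 Analysis

The first result concerns the function class of [1].

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R$ be $m$-strongly convex with $L$-Lipschitz gradient and minimizer $\theta_*$. Suppose that $0<\alpha_1\le1/L$ and $0\le\alpha_{t+1}^{-1}-\alpha_t^{-1}\le m$. Put*

$$
\rho_T=\max_j\|\theta_{0,j}-\theta_*\|\prod_{t\le T}(1-\alpha_tm)+\sigma\sqrt{d\alpha_T/m}.
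$$

*(i) For pull, for all $T\ge1$ and $r>0$,*

$$
\mathbb P\Big(\max_i\|\theta_{T,i}-\theta_*\|\ge\rho_T+r\Big)\le p^3\exp\left\{-\frac1{\alpha_T}\left(\frac{r\sqrt{2\log p}}{\sigma}-\frac3{2m}\right)\right\}.
$$

*For all-reduce, this probability is at most $\exp\{-pmr^2/(2\sigma^2\alpha_T)\}$.*

*(ii) Suppose also that $\alpha_t\to0$. For pull and push, every $\varepsilon>0$, and every $z$ with $\|z-\theta_*\|=r>0$,*

$$
\limsup_{T\to\infty}\ -\alpha_T\log\mathbb P\Big(\max_i\|\theta_{T,i}-z\|<\varepsilon\Big)\le\frac{r\sqrt{2J}}{\sigma}+\frac{Lr^2}{\sigma^2}.
$$

**Remark.** For pull, the two exponents differ by an amount independent of $p$. Part (i) bounds the probability that any node fails. In part (ii) all nodes fail together, so a final all-reduce does not help.

Now suppose that pull or push satisfied $\mathbb P(\|\bar\theta_T-\theta_*\|\ge r)\le Ce^{-cr^2/\alpha_T}$ for all $r$ and all large $T$. Letting $r\to\infty$ in (ii) gives $c\le L/\sigma^2$, whatever the value of $p$. In a sub-Gaussian bound, therefore, the absence of a speedup in [1] cannot be repaired.

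Next we take $d=1$ and a constant step size $\alpha$. Call $f$ a *double well* if:

- $f'$ is $L$-Lipschitz and has exactly three zeros $x_1<x_0<x_2$;
- $x_1,x_2$ are local minima and $x_0$ is a local maximum;
- $|f'(x)|\ge m\min_k|x-x_k|$ for all $x$ and some $m>0$.

For $k=1,2$, let $I_k$ be the interval between $x_k$ and $x_0$. Well $k$ has *width* $w_k=|x_k-x_0|$ and *depth* $h_k=f(x_0)-f(x_k)$. A method *selects* $x_k$ if, for every initial state and every $\varepsilon>0$,

$$
\lim_{\alpha\to0}\ \liminf_{t\to\infty}\ \mathbb P\Big(\max_i|\theta_{t,i}-x_k|\le\varepsilon\Big)=1.
$$

**Theorem 2.** *Fix $p$, $\sigma$, and either all-reduce or one of the five gossip methods above. There is a continuous function $\lambda_*$, defined in Lemma 2, with the following property. For any double well $f$, put*

$$
V_k=\int_{I_k}\lambda_*(|f'(x)|)\,dx.
$$

*(i) Start all nodes at $x_1$. Let $\tau$ be either the first time that some node lies in $[x_0,\infty)$, or the first time that all nodes lie in $[x_2,\infty)$. Then $\alpha\log\tau\to V_1$ in probability as $\alpha\to0$. The mirror statement holds for $x_2$.*

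*(ii) If $V_1\ne V_2$, the method selects the minimum with the larger $V_k$.*

**Theorem 3.** *Fix a double well $f$, $\sigma$ and $s$. The exponents in Theorem 2 are as follows, with error terms as $p\to\infty$.*

| Method | $V_k$ |
|---|---|
| All-reduce, ring pull | $2p\,h_k/\sigma^2$, exactly |
| Pull | $w_k\sqrt{2\log p}/\sigma+h_k/\sigma^2+O(1/\sqrt{\log p})$ |
| Strict pull, asynchronous pull | $2w_k\sqrt{2\log p}/\sigma+2h_k/\sigma^2+O(1/\sqrt{\log p})$ |
| Push | $\sigma^{-2}\big(h_k+\int_{I_k}\sqrt{f'(x)^2+2s\sigma^2}\,dx\big)+o(1)$ |

**Remark.** Suppose that the deeper well is strictly narrower. Then all-reduce and ring pull select the global minimum for every $p$. Pull, strict pull and asynchronous pull select the other minimum for all large $p$. The row for strict pull shows that the effect does not depend on allowing a node to choose itself.

The proofs are in Sections 6.1–6.4.

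## 4 Example

The change of minimum can occur at a moderate number of nodes. Let $\sigma=1$. Let $f'$ be the piecewise linear function through

$$
(-1,0),\quad(-\tfrac12,34),\quad(0,0),\quad(32,-\tfrac1{32}),\quad(64,0),
$$

continued with slope $1$ on both sides. The well at $-1$ has width $1$ and depth $17$. The well at $64$ has width $64$ and depth $1$.

**Corollary 4.** *On this objective:*

- *All-reduce and ring pull select the global minimum $-1$ for every $p\ge3$.*
- *Pull selects $-1$ for $3\le p\le16$, and selects $64$ for every $p\ge64$.*
- *Strict pull, asynchronous pull, and push with fixed $s$ select $64$ for all sufficiently large $p$.*

The calculation is in Section 6.5.

## 5 Discussion

We return to the two questions.

a. *How fast can the failure probability decrease with the number of nodes?*

For strongly convex objectives and annealed step sizes, the exponent of pull is $r\sqrt{2\log p}/\sigma+O(1)$. The exponent of push with fixed $s$ is bounded in $p$. That of all-reduce is at least $pmr^2/(2\sigma^2)$.

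b. *Can the communication pattern alone change which minimum is selected?*

Yes. Ring pull and strict pull use the same amount of communication, and both are synchronous. For large $p$ they select different minima of every double well whose deeper basin is narrower.

For large $p$, the escape exponents rank all-reduce above pull and pull above push. This is also the order reported in the large-scale experiments of [1]. We do not claim that the theorems explain those experiments: they concern exponentially rare events and exponentially long times, with $\alpha\to0$ taken before $p\to\infty$.

Theorems 2 and 3 are one-dimensional. Momentum, state-dependent noise and push-sum with corrective weights are not covered. Finally, a small escape exponent can be useful when the aim is to leave a poor basin.

## 6 Appendix

Unnamed positive constants $c,C$ may depend on $p$ and other fixed data. They do not depend on the step size or on time.

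### 6.1 Influence weights

Fix a node $i$ and a horizon $T$, and define the probability row vectors

$$
\pi_t=e_i^\top M_T\cdots M_{t+1},\qquad 0\le t\le T.
$$

The vector $\pi_t$ gives the influence of each node at time $t$ on node $i$ at time $T$. Since $\pi_{t-1}=\pi_tM_t$, these vectors form a Markov chain in reverse time. This is the duality between smoothing and potlatch processes [14]. Noise is poorly averaged when $\|\pi_t\|^2$ is large, so we bound the exponential moments of $\sum_t\|\pi_t\|^2$.

**Lemma 1.** *For $a\ge0$, define $A$ and $\delta$ as follows.*

| Pattern | $A$ | $\delta$ |
|---|---|---|
| Pull | $2a$ | $\frac3{2p}(e^a-1)$ |
| Strict pull | $2a$ | $\frac6{p-1}(e^{a/4}-1)$ |
| Push, with $a<s$ | $-2\log(e^{-a}-e^{-s})$ | $e^{a+A}\frac{s(s+1)}{p-1}$ |

*Then for all $0\le\omega_1\le\dots\le\omega_T\le1$,*

$$
\mathbb E\exp\Big(a\sum_{t=1}^T\omega_t\|\pi_t\|^2\Big)\le\exp\Big(A+\delta\sum_{t=1}^T\omega_t\Big). \tag{3}
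$$

*Proof.* We first show that every probability row vector $\nu$ satisfies

$$
\mathbb E\exp\Big(a\|\nu\|^2+A\big(\|\nu M\|^2-\|\nu\|^2\big)\Big)\le e^\delta. \tag{4}
$$

*Pull.* Here $\nu M=\frac12\nu+\frac12\sum_k\nu_ke_{j_k}^\top$. Expanding the square gives

$$
2\|\nu M\|^2-\|\nu\|^2=\sum_kX_k,\qquad X_k=\nu_k\Big(\nu_{j_k}+\sum_{l<k}\nu_l\mathbf 1\{j_l=j_k\}\Big).
$$

So the exponent in (4) is $a\sum_kX_k$. Put $S_k=\sum_{l<k}\nu_l\le1-\nu_k$. Then

$$
0\le X_k\le\nu_k(2-\nu_k)\le1,\qquad \mathbb E[X_k\mid j_1,\dots,j_{k-1}]=\frac{\nu_k(1+S_k)}p.
$$

Reveal the peers in order and apply $e^{ax}\le1+(e^a-1)x$ on $[0,1]$. Since $\sum_k\nu_k(1+S_k)\le3/2$, this proves (4).

*Strict pull.* The index $j_k$ and the indices $l<k$ with $j_l=j_k$ are now all distinct, and none equals $k$. Hence $X_k\le\nu_k(1-\nu_k)\le1/4$. Its conditional mean is at most $\nu_k(1+S_k)/(p-1)$. Repeat the argument with $e^{ax}\le1+4(e^{a/4}-1)x$ on $[0,1/4]$.

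*Push.* Let $\chi_k$ indicate that node $k$ receives a message, so that $\mathbb P(\chi_k=0)\le e^{-s}$. Row $M_{k\cdot}$ has squared norm at most $1-\chi_k/2$. The exponent in (4) is therefore at most $X+AY$, where

$$
X=\sum_k\nu_k^2\big(a-\tfrac A2\chi_k\big)\le a,\qquad Y=\sum_{k\ne l}\nu_k\nu_l\langle M_{k\cdot},M_{l\cdot}\rangle\in[0,1].
$$

By convexity of the exponential and the choice of $A$,

$$
\mathbb Ee^X\le1-\|\nu\|^2+\|\nu\|^2e^a(e^{-s}+e^{-A/2})=1.
$$

Rows $k$ and $l$ overlap only if one of these nodes sends to the other, or a third node sends to both. Thus $\mathbb EY\le(2s+s(s-1))/(p-1)$. The inequality $e^{X+AY}\le e^X+e^{a+A}Y$ now gives (4).

*Iteration.* By Jensen's inequality, multiplying the exponent in (4) by $\omega_t\in[0,1]$ gives the bound $e^{\omega_t\delta}$. Condition successively along the reverse-time chain. Summation by parts gives

$$
\sum_t\omega_t\big(\|\pi_{t-1}\|^2-\|\pi_t\|^2\big)\ge-\omega_T\|\pi_T\|^2\ge-1,
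$$

and (3) follows. ∎

### 6.2 Strongly convex objectives

We use three standard facts.

- For $\alpha_t\le1/L$, the map $G_t(x)=x-\alpha_t\nabla f(x)$ is $(1-\alpha_tm)$-Lipschitz.
- An $\ell$-Lipschitz function $F$ of independent $N(0,\sigma^2)$ variables satisfies $\mathbb Ee^{u(F-\mathbb EF)}\le e^{u^2\sigma^2\ell^2/2}$ for all real $u$ [15, Theorem 5.5].
- By data processing, $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ for every event $E$.

*Proof of Theorem 1(i).* Put $c_t=\alpha_t\prod_{k=t+1}^T(1-\alpha_km)$. The schedule condition gives $c_1\le\dots\le c_T=\alpha_T$, and telescoping gives $\sum_tc_t\le1/m$. Hence $\sum_tc_t^2\le\alpha_T/m$.

Condition on all the matrices. By convexity, $E_t=\max_i\mathbb E[\|\theta_{t,i}-\theta_*\|^2\mid M]$ satisfies

$$
E_t\le(1-\alpha_tm)^2E_{t-1}+\alpha_t^2d\sigma^2,\qquad\text{so}\qquad E_T\le\rho_T^2. \tag{5}
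$$

Replacing the noise $\xi$ by $\xi'$ moves $\theta_{T,i}$ by at most $\sum_{t,j}c_t\pi_{t,j}\|\xi_{t,j}-\xi'_{t,j}\|$. Thus $\|\theta_{T,i}-\theta_*\|$ is Lipschitz in the noise, with $\ell^2=\sum_tc_t^2\|\pi_t\|^2$.

Apply Gaussian concentration and then average over the matrices. Use (3) with $a=\lambda^2\sigma^2/2$ and $\omega_t=(c_t/\alpha_T)^2$. For $\lambda>0$ this gives

$$
\mathbb E\exp\Big(\frac\lambda{\alpha_T}\big(\|\theta_{T,i}-\theta_*\|-\rho_T\big)\Big)\le\exp\Big(A+\frac\delta{m\alpha_T}\Big).
$$

Take $\lambda=\sqrt{2\log p}/\sigma$, so that $e^A=p^2$ and $\delta\le3/2$. Markov's inequality and a union bound over $i$ prove the claim for pull.

For all-reduce, apply Gaussian concentration with variance $\sigma^2/p$ and $\ell^2\le\alpha_T/m$. ∎

*Proof of Theorem 1(ii).* The schedule has $\sum_t\alpha_t=\infty$, so $\rho_t\to0$.

*The path.* Let $v=\sigma\sqrt{2J}$. Let $\gamma$ start at $\theta_*$ and move along the ray through $z$ with speed $v+L\|\gamma-\theta_*\|$. It reaches $z$ at a finite time $S$. Put $\psi=\dot\gamma+\nabla f(\gamma)$. At distance $x$ from $\theta_*$ we have $\|\psi\|\le v+2Lx$, so

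$$
\mathcal A:=\int_0^S\Big(J+\frac{\|\psi(u)\|^2}{2\sigma^2}\Big)du
\le\int_0^r\frac{v^2+(v+2Lx)^2}{2\sigma^2(v+Lx)}\,dx
\le\int_0^r\frac{v+2Lx}{\sigma^2}\,dx
=\frac{r\sqrt{2J}}\sigma+\frac{Lr^2}{\sigma^2}.
$$

*The change of measure.* For large $T$, let $T_0$ be the largest integer with $\sum_{t=T_0+1}^T\alpha_t\ge S$. Put $u_t=\sum_{k=T_0+1}^t\alpha_k$. As $T\to\infty$, we have $T_0\to\infty$ and $u_T\to S$.

Define $\mathbb Q$ by making two changes at each step $T_0<t\le T$. Condition $M_t$ on $e_1^\top M_t=e_1^\top$, and give $\xi_{t,1}$ the mean $-\psi(u_{t-1})$. Since $\alpha_t\ge\alpha_T$,

$$
\alpha_T\,\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{t=T_0+1}^T\alpha_t\Big(J+\frac{\|\psi(u_{t-1})\|^2}{2\sigma^2}\Big)\longrightarrow\mathcal A.
$$

*Node 1 follows the path.* We have $\gamma(u_t)=G_t(\gamma(u_{t-1}))+\alpha_t\psi(u_{t-1})+O(\alpha_t^2)$. Under $\mathbb Q$, node 1 obeys the same recursion with centered noise in place of the error term. Hence $\Delta_t=\mathbb E_{\mathbb Q}\|\theta_{t,1}-\gamma(u_t)\|^2$ satisfies

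$$
\Delta_t\le(1+\alpha_t)\Delta_{t-1}+C\alpha_t^2.
$$

By (5), $\Delta_T\le C(\rho_{T_0}^2+\alpha_{T_0})\to0$.

*The other nodes follow node 1.* For both patterns, $q=\min_i\mathbb E_{\mathbb Q}(M_t)_{i1}$ is positive. Therefore $D_t=\max_i\mathbb E_{\mathbb Q}\|\theta_{t,i}-\theta_{t,1}\|$ satisfies

$$
D_t\le(1-q)D_{t-1}+C\alpha_t.
$$

It follows that $D_T\le2\rho_{T_0}+C\alpha_{T_0}/q\to0$.

The event in (ii) thus has $\mathbb Q$-probability tending to one. The entropy inequality completes the proof. ∎

### 6.3 Double wells

Throughout, $d=1$, and $\max$ and $\min$ of a vector are taken over nodes. All-reduce is treated as a one-node synchronous system with variance $\sigma^2/p$.

#### 6.3.1 Constant slope

For $g\in\mathbb R$, define

$$
Z_0=0,\qquad Z_t=M_tZ_{t-1}-B_t(g\mathbf 1+\xi_t).
$$

For the synchronous methods, $B_t=I$. For (2), $M_t=I+\frac12e_i(e_j-e_i)^\top$ and $B_t=\frac12e_ie_i^\top$.

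Define the influence weights with horizon $K$. Integrating out the noise gives

$$
\mathbb Ee^{\lambda Z_{K,i}}=\mathbb E\exp\sum_{t=1}^K\Big(\frac{\lambda^2\sigma^2}2\|\pi_tB_t\|^2-\lambda g\|\pi_tB_t\|_1\Big). \tag{6}
$$

Put

$$
H_K^+(\lambda,g)=\frac1K\log\mathbb Ee^{\lambda\max Z_K},\qquad H_K^-(\lambda,g)=\frac1K\log\mathbb Ee^{\lambda\min Z_K}.
$$

**Lemma 2.** *On $(0,\infty)\times\mathbb R$, both $H_K^+$ and $H_K^-$ converge locally uniformly to the same continuous function $H$. There is a continuous $\lambda_*:\mathbb R\to[0,\infty)$ such that $H(\lambda,g)$ has the sign of $\lambda-\lambda_*(g)$. Moreover, $\lambda_*(g)=0$ for $g\le0$, and $\lambda_*(g)\ge2g/\sigma^2$ for $g>0$.*

*Proof. Existence.* Let $\zeta_t=|g|+\|\xi_t\|_\infty$, so that $\|Z_K\|_\infty\le\sum_{t\le K}\zeta_t$. Because the matrices are stochastic, $KH_K^+$ is subadditive and $KH_K^-$ is superadditive. They therefore have finite limits $H\ge H^-$ after division by $K$. Each $H_K^+$ is convex in $(\lambda,\lambda g)$, so $H$ is continuous, and convex in $\lambda$.

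*Equality of the limits.* This is trivial for all-reduce. For the other methods we construct $n=o(K)$ and random variables $X_K,R_K$ such that, for all $\lambda>0$,

$$
\frac1K\log\mathbb Ee^{\lambda X_K}\to H(\lambda,g),\qquad
\log\mathbb Ee^{\lambda R_K}=o(K),\qquad
\mathbb Ee^{\lambda\min Z_{K+n}}\ge e^{-Cn}\,\mathbb Ee^{\lambda(X_K-R_K)}. \tag{7}
$$

For ring pull, every matrix is doubly stochastic and contracts $\mathbf 1^\perp$ by the factor $\cos(\pi/p)$. Take $n=0$, $X_K=\max Z_K$ and $R_K=2\sum_{t\le K}\cos^{K-t}(\pi/p)\|\xi_t\|$.

For strict pull, let $\mathcal V=\{(e_i+e_j)^\top/2:i\ne j\}$. For the remaining methods, let $\mathcal V=\{e_1^\top,\dots,e_p^\top\}$. Put $X_K=\max_{\nu\in\mathcal V}\nu Z_K$. Every row of $M_t$ lies in the convex hull of $\mathcal V$, so

$$
\max Z_{K+1}-\zeta_{K+1}\le X_K\le\max Z_K.
$$

As $\zeta_{K+1}$ is independent of $X_K$, this gives the first part of (7).

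For each $\nu\in\mathcal V$, some periodic sequence of possible matrices has products converging geometrically to $\mathbf 1\nu$:

- In pull, every node pulls from $i$. In asynchronous pull, the nodes do so in turn.
- In strict pull, $i$ pulls from $j$, and every other node pulls from $i$.
- In push, nobody sends to $i$, while $i$ sends to each other node in turn. This is possible because $s\le p-2$.

Take $n=\lceil\sqrt K\rceil$. Given all the noise and the first $K$ peer choices, the next $n$ matrices follow the sequence for a maximizing $\nu$ with probability at least $e^{-Cn}$. On that event $\min Z_{K+n}\ge X_K-R_K$, where

$$
R_K=Ce^{-cn}\sum_{t\le K}\zeta_t+\sum_{t=K+1}^{K+n}\zeta_t.
$$

The $\zeta_t$ are i.i.d. with all exponential moments, so (7) holds.

For $q\in(0,1)$, Hölder's inequality gives

$$
\mathbb Ee^{q\lambda X_K}\le\big(\mathbb Ee^{\lambda(X_K-R_K)}\big)^q\big(\mathbb Ee^{q\lambda R_K/(1-q)}\big)^{1-q}.
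$$

By (7), $H(q\lambda,g)\le qH^-(\lambda,g)$. Letting $q\to1$ proves $H^-=H$.

The functions $H_K^\pm/\lambda$ are nondecreasing in $\lambda$ and nonincreasing in $g$. Their pointwise convergence to a continuous limit is therefore locally uniform.

*Signs.* We now know that $H$ is the exponential growth rate of (6). Given the later peer choices, $\|\pi_tB_t\|_1$ lies in $[0,1]$ and has mean $\mu$, where $\mu=1$ for (1) and $\mu=1/(2p)$ for (2). Also,

$$
\|\pi_tB_t\|^2\le\|\pi_tB_t\|_1,\qquad \mathbb E\|\pi_tB_t\|^2\ge\frac\mu{2p}.
$$

Suppose that $0<\lambda<2g/\sigma^2$. Each summand in (6) is then at most $-c\|\pi_tB_t\|_1$ for some $c>0$. Hence $H\le\log(1-\mu(1-e^{-c}))<0$.

Jensen's inequality gives $H\ge\mu\lambda\big(\lambda\sigma^2/(4p)-g\big)$. So $H>0$ whenever $\lambda>4pg/\sigma^2$.

By convexity, for $g>0$ there is a unique positive zero $\lambda_*(g)$, and it lies in $[2g/\sigma^2,4pg/\sigma^2]$. Set $\lambda_*(g)=0$ for $g\le0$. Continuity of $\lambda_*$ follows from continuity of $H$ and the strict signs. ∎

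#### 6.3.2 Comparison over blocks

Assume $\alpha\le1/L$. Then $x\mapsto x-\alpha f'(x)$ is nondecreasing. Two runs with the same randomness therefore preserve their coordinatewise order. In particular, any run lies between the runs started from $(\min\theta_0)\mathbf 1$ and $(\max\theta_0)\mathbf 1$. This lets us avoid assuming that the nodes stay near consensus.

**Lemma 3.** *Fix $K$ and a nondecreasing $U\in C^1(\mathbb R)$ with bounded derivative. Start from $\theta_0=x\mathbf 1$. As $\alpha\to0$, uniformly for $x$ in compact sets,*

$$
\mathbb E\exp\frac{U(\max\theta_K)-U(x)}\alpha\longrightarrow\exp\big(KH_K^+(U'(x),f'(x))\big).
$$

*The same holds with $\min$ and $H_K^-$.*

*Proof.* Let $\Xi=1+\sum_{t\le K}\|\xi_t\|_\infty$, and take $g=f'(x)$ in the definition of $Z$. Since $f'$ is Lipschitz, induction on $k\le K$ gives

$$
\|\theta_k-x\mathbf 1\|_\infty\le C\alpha\Xi,\qquad\|\theta_k-x\mathbf 1-\alpha Z_k\|_\infty\le C\alpha^2\Xi.
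$$

For each realization, the exponent therefore converges to $U'(x)\max Z_K$, uniformly in $x$. Its absolute value is at most $C\Xi$, so dominated convergence applies. The argument for the minimum is identical. ∎

**Lemma 4.** *Suppose that $f'>0$ on $(x_*,z]$. Put $V(y)=\int_{x_*}^y\lambda_*(f'(x))\,dx$ and $\tau_z=\inf\{t:\max\theta_t\ge z\}$. Fix $y\in(x_*,z]$ and $\eta>0$. For all sufficiently small $\alpha$, all initial states with $\max\theta_0\le x_*$, and all $t$,*

$$
\mathbb P(\max\theta_t\ge y,\ \tau_z\ge t)\le e^{-(V(y)-\eta)/\alpha}.
$$

*Proof.* Take $x'\in(x_*,y)$ and $q\in(0,1)$. Define $U(x')=0$ and $U'=q\lambda_*(f')$ on $[x',z]$, and extend $U$ linearly on both sides. Choose $x'$ and $q$ so that $U(y)>V(y)-\eta$.

By Lemma 2, there is a $K$ for which $H_K^+(U'(x),f'(x))$ is uniformly negative on $[x',z]$. Put $W_t=e^{U(\max\theta_t)/\alpha}$.

Whenever $\max\theta_t\le z$, compare with the run whose nodes all start at the larger of $\max\theta_t$ and $x'$. Lemma 3 gives a $\varrho<1$ such that, for small $\alpha$,

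$$
\mathbb E[W_{t+K}\mid\theta_t]\le\varrho(W_t+1),\qquad\mathbb E[W_{t+k}\mid\theta_t]\le C(W_t+1)\quad(1\le k\le K).
$$

Since $W_0\le1$, the first inequality gives $\mathbb E[W_{nK};\tau_z>nK]\le1/(1-\varrho)$ for all $n$. The second then gives $\mathbb E[W_t;\tau_z\ge t]\le C$ for all $t$. Apply Markov's inequality. ∎

We also need a moment bound. Put $N_t=\|\theta_t\|^2/p$. For a double well and small $\alpha$,

$$
(x-\alpha f'(x))^2\le(1-c\alpha)x^2+C\alpha.
$$

By symmetry, $\mathbb EM_t$ is doubly stochastic. Convexity of the square, applied to (1) or (2), therefore gives constants $c_0,C_0>0$ with

$$
\mathbb E[N_{t+1}\mid\theta_t]\le(1-c_0\alpha)N_t+C_0\alpha. \tag{8}
$$

**Lemma 5.** *Fix $z\in\mathbb R$ and $\eta>0$. Put $V=\int_{-\infty}^z\lambda_*(f'(x))\,dx$ and $\tau^z=\inf\{t:\min\theta_t\ge z\}$. For all sufficiently small $\alpha$ and all initial states,*

$$
\mathbb E\tau^z\le(1+N_0)\,e^{(V+\eta)/\alpha}.
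$$

*Proof.* Choose $R>|z|$ with $c_0R^2/(2p)\ge C_0+2$. Choose $U$ as in Lemma 3 such that

$$
U(-R-1)=0,\qquad U'>\lambda_*(f')\ \text{ on }[-R-1,z],\qquad\sup U<V+\eta.
$$

In particular, $U(-R)>0$. Put $W_t=e^{U(\min\theta_t)/\alpha}$.

Lemmas 2 and 3 and the comparison of runs give $K$ and $c>0$ such that, for small $\alpha$,

$$
\mathbb E[W_{t+K}\mid\theta_t]\ge(1+c)W_t\qquad\text{when }\min\theta_t\in[-R-1,z].
$$

By (8), for small $\alpha$ the expected increase of $-N_t/\alpha$ over $K$ steps is at least $K(c_0N_t/2-C_0)$. This is always at least $-KC_0$, and it is at least $2$ when $\min\theta_t\le-R$.

The expected increase of $\Psi_t=W_t-N_t/\alpha$ over $K$ steps is consequently at least:

- $ce^{U(-R)/\alpha}-KC_0$, if $\min\theta_t\in[-R,z)$;
- $2$, if $\min\theta_t\in[-R-1,-R)$;
- $1$, if $\min\theta_t<-R-1$, because then $W_t\le1$.

For small $\alpha$, all three are at least $1$. Since $\Psi_t\le e^{\sup U/\alpha}$, optional stopping at bounded multiples of $K$ and monotone convergence give

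$$
\mathbb E\tau^z\le K\big(e^{\sup U/\alpha}+N_0/\alpha\big).
$$

This implies the claim. ∎

The noise is symmetric, so Lemmas 4 and 5 also hold after the reflection $x\mapsto-x$, with the same $\lambda_*$.

*Proof of Theorem 2.* (i) The two times are $\tau_{x_0}\le\tau^{x_2}$. Apply Lemma 4 with $x_*=x_1$ and $y=z$ slightly below $x_0$, and sum over $t$. This shows that $\mathbb P(\tau_{x_0}\le e^{v/\alpha})\to0$ for every $v<V_1$.

Lemma 5 with $z=x_2$ has $V=V_1$. By Markov's inequality, $\mathbb P(\tau^{x_2}\ge e^{v/\alpha})\to0$ for every $v>V_1$.

(ii) By reflection, assume $V_1>V_2$. Use the function $V(\cdot)$ of Lemma 4 with $x_*=x_1$. Choose $z\in(x_1,x_0)$ and $v$ with $V_2<v<V(z)$. We may assume $x_1+\varepsilon\le z$. Let $T=\lceil e^{v/\alpha}\rceil$.

By (8), $\mathbb EN_{t-T}\le2C_0/c_0$ for all large $t$. The reflected Lemma 5, with target $x_1$, has integral $V_2$. Hence, with probability $1-o(1)$ uniformly in such $t$, there is a time in $[t-T,t]$ at which $\max\theta\le x_1$.

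Apply the strong Markov property at the first such time. Lemma 4, used with $y=x_1+\varepsilon$ and with $y=z$, gives

$$
\limsup_{t\to\infty}\mathbb P(\max\theta_t\ge x_1+\varepsilon)\le o(1)+e^{-(V(x_1+\varepsilon)-\eta)/\alpha}+Te^{-(V(z)-\eta)/\alpha}.
$$

For small $\eta$, the right side tends to zero as $\alpha\to0$.

For the event $\min\theta_t\le x_1-\varepsilon$, exchange the two directions. Lemma 5 with target $x_1$ has integral zero. The reflected Lemma 4 on $[x_1-\varepsilon,x_1)$ has a positive integral. Choose $v$ between these two values and repeat the argument. ∎

### 6.4 Values of the exponents

We now prove Theorem 3. Fix $g>0$.

#### 6.4.1 All-reduce and ring pull

The average of $Z_K$ is a Gaussian random walk with increments $N(-g,\sigma^2/p)$. It lies between $\min Z_K$ and $\max Z_K$. Lemma 2 therefore gives $H=\lambda^2\sigma^2/(2p)-\lambda g$. Hence $\lambda_*(g)=2pg/\sigma^2$ and $V_k=2ph_k/\sigma^2$.

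#### 6.4.2 Pull, strict pull and asynchronous pull

Let $\kappa=1$ for pull, and $\kappa=2$ for the other two methods. Write

$$
\lambda=\kappa u,\qquad D=\tfrac12\sigma^2u^2-ug,\qquad b=\min(1,ug).
$$

We claim that

$$
H>0\ \text{ if }D>\log p,\qquad H\le0\ \text{ if }0\le D\le\log(pb)-3. \tag{9}
$$

For the first claim, take $i=1$ in (6) and restrict the expectation to an event.

- *Pull.* Node 1 always chooses itself. This gives $H\ge D-\log p$.
- *Strict pull.* Nodes 1 and 2 always choose each other. This gives $H\ge2D-2\log(p-1)$.
- *Asynchronous pull.* Node 1 chooses itself whenever it ticks. This gives $e^H\ge1-1/p+e^D/p^2$.

For the second claim, note that $e^{D+b}\le pb/e^2$.

*Pull.* Since $\|\pi_t\|^2\le1$ and $b\le ug$, each summand in (6) is at most $(D+b)\|\pi_t\|^2-b$. Lemma 1 gives

$$
H\le\frac3{2p}e^{D+b}-b\le0.
$$

*Strict pull.* Every row of $M_t$ has squared norm $1/2$, so $\|\pi_t\|^2\le1/2$ for $t<K$. The corresponding summands are at most $4(D+b)\|\pi_t\|^2-2b$. The last summand does not affect the growth rate. Lemma 1 gives

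$$
H\le\frac6{p-1}e^{D+b}-2b\le0.
$$

*Asynchronous pull.* Put $a=D+b$. If $\pi_t=\nu$ and the pair drawn at time $t$ is $(i,j)$, the summand is at most $a\nu_i^2-b\nu_i$. Direct expansion gives

$$
X_{ij}:=\nu_i^2+2\big(\|\nu M_t\|^2-\|\nu\|^2\big)=\begin{cases}2\nu_i\nu_j,&j\ne i,\\ \nu_i^2,&j=i.\end{cases}
$$

These numbers lie in $[0,1]$ and sum to at most $2$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain

$$
\mathbb Ee^{aX_{ij}-b\nu_i}\le\mathbb Ee^{-b\nu_i}+\mathbb E\big(e^{aX_{ij}}-1\big)\le1-\frac b{2p}+\frac{2e^a}{p^2}\le1.
$$

Conditioning successively and telescoping the squared norms bounds (6) by $e^{2a}$ for every $K$. Thus $H\le0$, and (9) is proved.

When $D\ge0$ we have $ug\ge2g^2/\sigma^2$. Put $C_g=3+\log\max\big(1,\sigma^2/(2g^2)\big)$. Solving the quadratic for $u$ in (9) gives

$$
\frac g{\sigma^2}+\frac{\sqrt{2(\log p-C_g)_+}}\sigma\ \le\ \frac{\lambda_*(g)}\kappa\ \le\ \frac{g+\sqrt{g^2+2\sigma^2\log p}}{\sigma^2}. \tag{10}
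$$

When $\log p<C_g$, the lower bound follows instead from $\lambda_*(g)\ge2g/\sigma^2$. Consequently,

$$
\left|\frac{\lambda_*(g)}\kappa-\frac{\sqrt{2\log p}}\sigma-\frac g{\sigma^2}\right|\le\frac{\sqrt2\,C_g+g^2/\sigma^2}{\sigma\sqrt{\log p}}.
$$

By the definition of a double well, $C_{|f'(x)|}$ has only logarithmic singularities on $I_k$, so it is integrable. Integrating over $I_k$ proves the second and third rows of Theorem 3.

#### 6.4.3 Push

Put $D=\sigma^2\lambda^2/2-\lambda g$. Restricting (6) to the event that node 1 receives nothing gives $H\ge D-J$. Therefore

$$
\lambda_*(g)\le\frac{g+\sqrt{g^2+2\sigma^2J}}{\sigma^2}.
$$

Conversely, suppose that $0\le D<s$. Choose $b\in(0,\lambda g]$ with $a=D+b<s$. Each summand in (6) is at most $a\|\pi_t\|^2-b$. Lemma 1 gives $H\le\delta-b$, which is negative for large $p$.

Since $J\to s$, it follows that $\lambda_*(g)\to(g+\sqrt{g^2+2s\sigma^2})/\sigma^2$. Dominated convergence proves the last row of Theorem 3. ∎

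### 6.5 Details of the example

*Proof of Corollary 4.* The claims for all-reduce, ring pull, strict pull and asynchronous pull follow directly from Theorems 2 and 3. For push, Theorem 3 gives

$$
\lim_{p\to\infty}V_1\le34+\sqrt{2s}<64\sqrt{2s}\le\lim_{p\to\infty}V_2.
$$

It remains to treat pull. Lemma 2 and (10) give $2g\le\lambda_*(g)\le2g+\sqrt{2\log p}$, so

$$
34\le V_1\le34+\sqrt{2\log p}.
$$

*The case $p\le16$.* Using $\|\pi_t\|^2\ge1/p$ in (6) gives $\lambda_*(g)\le2pg$. Hence $V_2\le2p\le32<V_1$.

*The case $64\le p\le e^{32}$.* On $I_2$ we have $g=|f'|\le1/32$. Take $\lambda=128g/3$, so that $a=\lambda^2/2<1$ and $e^a-1\le2a$. By (6) and Lemma 1,

$$
H\le\frac{3\lambda^2}{128}-\lambda g=0.
$$

Hence $\lambda_*(g)\ge128g/3$, and $V_2\ge128/3>42\ge V_1$.

*The case $p>e^{32}$.* On $[16,48]$ we have $g\ge1/64$, so $C_g\le3+\log2048<\frac12\log p$. By (10),

$$
V_2\ge32\sqrt{\log p}>34+\sqrt{2\log p}\ge V_1.
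$$

In each case, Theorem 2(ii) gives the stated selection. ∎
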